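# Katz and Other Non-Conservative Diffusions in Almost Optimal Local Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Katz scores and the exponential of the adjacency matrix are graph diffusions that create mass as they spread. The argument that keeps PageRank and heat kernel algorithms local does not apply to them. We give a randomized local algorithm that needs no bound on the degrees and no preprocessing. It needs only the number $\lambda\ge\|A\|$ by which the adjacency matrix is normalized.

For fixed diffusion parameters, it attains error $\varepsilon$ in the degree-weighted norm in time $\varepsilon^{-2}(\varepsilon\eta)^{-o(1)}$, independent of the size of the graph, from all but an $\eta$ fraction of the seeds. Hence every seed of an $n$-node graph takes time $\varepsilon^{-2}(n/\varepsilon)^{o(1)}$. If errors are weighted by a power $\gamma>0$ of the degree, the exponent 2 becomes $\max\{2,1/\gamma\}$, which is optimal for algorithms that handle every seed. Given random edges and the edge count, the degree-weighted bound extends to modularity diffusions when $\lambda$ also bounds the norm of the modularity matrix and is at most the volume of the graph.

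Both the randomness and the exceptional seeds are necessary. Deterministic algorithms need $n^{1-o(1)}$ queries for some $\varepsilon=n^{-o(1)}$, and no runtime polynomial in $1/\varepsilon$ alone holds for every seed.

## 1. Introduction

A graph diffusion scores the nodes near a seed by a weighted count of the walks that reach them. A local algorithm estimates these scores while reading a small part of the graph. For personalized PageRank, the push method of Andersen, Chung and Lang [2] does this in time independent of the size of the graph. Kloster and Gleich [15] obtained the same property for the heat kernel, with error at most $\varepsilon d_v$ at each node $v$ of degree $d_v$. They closed by asking whether such ideas extend to non-conservative diffusions, naming Katz scores [14] and modularity [18].

Both of those analyses rely on conservation. There is one unit of mass, and each operation settles a definite amount of it. The Katz diffusion instead uses the adjacency matrix, scaled to have spectral norm at most one. The 2-norm of its iterates stays bounded, but their total mass can reach $n^{1/2-o(1)}$. Random walks meet a related obstacle: on a graph with maximum degree $\Delta$, their variance can grow by a factor of order $\Delta$ at every step.

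We show that this factor has to be paid essentially once for the whole walk, and that the degree weights absorb that single payment. The main tool is a local way to split a nonnegative matrix into a few pieces. Splitting converts variance, which multiplies along a walk, into sampling cost, which only adds.

Sections 2 and 3 define the problem. Section 4 gives the algorithm and its guarantees, and Section 5 discusses related work. Section 6 proves the lower bounds. The algorithm is analyzed in the appendix.

**Summary of contributions.** The first three items assume fixed diffusion parameters and a given normalization $\lambda\ge\|A\|$.

- We estimate the Katz diffusion and the adjacency exponential on any graph in time $\varepsilon^{-2}(\varepsilon\eta)^{-o(1)}$, from all but an $\eta$ fraction of seeds (Theorem 1). This includes directed graphs with access to in-links and out-links.
- We extend the method to the modularity matrix, which is dense and signed, given random edges and a suitable $\lambda$ (Theorem 2).
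- We determine the optimal exponent of $1/\varepsilon$ for every positive power of the degree in the error norm. We also show that a deterministic or a size-independent polynomial bound for all seeds, as holds for the heat kernel, is impossible (Theorem 3).
- These algorithms follow from a result on products of nonnegative matrices of norm at most one, which may be dense provided their rows and columns can be sampled (Theorem 4).

## 2. Preliminaries

Let $G$ be a simple graph on the nodes $1,\dots,n$, with adjacency matrix $A$ and degrees $d_v$. If $G$ is directed, then $A_{vu}=1$ for an edge from $u$ to $v$, and $d_v$ is the in-degree. We write $e_s$ for a standard basis vector, $1_U$ for the indicator of a set, and $\|\cdot\|$ for the Euclidean or spectral norm. Inequalities between vectors or matrices are entrywise. Note that $0\le C\le F$ implies $\|C\|\le\|F\|$. Logarithms are in base 2.

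**Local access.** A query returns the degree of a node or its $i$th neighbor. In a directed graph, both in-links and out-links can be queried. Queries, arithmetic operations, random draws and dictionary operations take one step each. A sparse output is a list of nonzeros, and writing it counts toward the runtime.

**Binomial tails.** Let $X$ be binomial. If $\mathbb EX\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\mathbb EX\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.

## 3. Non-conservative diffusions

Given $\lambda\ge\max\{1,\|A\|\}$, let $B=A/\lambda$. We consider diffusions from a seed $s$ of the form
$$
f=\sum_{k=0}^\infty\alpha_kB^ke_s,\qquad \sum_k|\alpha_k|\le1. \tag{1}
$$
A *length* for accuracy $\varepsilon$ is an integer $N\ge2$ with $\sum_{k>N}|\alpha_k|\le\varepsilon/2$.

**The Katz diffusion.** For $\alpha\in(0,1)$, take $\alpha_k=(1-\alpha)\alpha^k$. Then $f=(1-\alpha)(I-\alpha B)^{-1}e_s$ and $N=O(\log(1/\varepsilon)/(1-\alpha))$.

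**The adjacency exponential** [7]. For $t>0$, take $\alpha_k=e^{-t}t^k/k!$. Then $f=\exp\{-t(I-B)\}e_s$ and $N=O(t+\log(1/\varepsilon))$.

**Modularity diffusions.** Let $G$ be undirected with $m$ edges and degree vector $d$. Its modularity matrix is $M=A-dd^T/(2m)$. A modularity diffusion is (1) with $M/\lambda$ in place of $B$.

**The role of the degrees.** Every row and column of $B$ has norm at most one, so every degree is at most $\lambda^2$. Row $v$ has norm exactly $\sqrt{d_v}/\lambda$. Therefore
$$
0\le(B^ke_s)_v\le\sqrt{d_v}/\lambda\le1\qquad(k\ge1). \tag{2}
$$
Large degrees make a walk expensive to sample, but they force $\lambda$ to be large, and then few samples are needed. In our algorithm these two effects cancel.

## 4. Algorithm

We call the algorithm `katz-split`.

**Our objective.** For a fixed $\gamma>0$, we seek a sparse vector $x$ with
$$
|x_v-f_v|\le\varepsilon d_v^\gamma\quad\text{for all }v. \tag{3}
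$$
The case $\gamma=1$ is the objective of [2, 15].

**Outline of algorithm.** We represent a power of $B$ by a few nonnegative matrices, each available only through sampling routines. We multiply these representations along a binary tree. After each multiplication we split the results to bring the variance back down. The parameters $W,L,J,K$ are chosen in Section 4.5.

### 4.1 Samplers

Let $C$ be a nonnegative $n\times n$ matrix, and let $a,b$ be powers of two, possibly less than one. An *$(a,b)$-sampler* for $C$ is a pair of randomized routines. The forward routine takes a column and returns a row or nothing. The backward routine takes a row and returns a column or nothing. Define
$$
C^\to_{vu}=a\Pr[\mathrm{forward}(u)=v],\qquad C^\leftarrow_{vu}=b\Pr[\mathrm{backward}(v)=u].
$$
We require $C^\to\le C$ and $C^\leftarrow\le C$, and call the sampler *exact* if both are equalities. The numbers $a,b$ are its *scales*, and $ab$ is its *load*. Its *cost* is the largest number of steps in a call. The load will bound the variance of our estimates.

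The matrix $B$ has an exact sampler of constant cost and load at most $4\lambda^2$. Take $a=b$ to be the least power of two that is at least $\lambda$, and return each neighbor with probability $1/(\lambda a)$.

We use three elementary operations.

- *Thinning.* We can increase either scale by discarding outputs at random. This leaves $C^\to$ and $C^\leftarrow$ unchanged.
- *Composition.* Running samplers for $C$ and $C'$ in succession gives an $(aa',bb')$-sampler for $C'C$. The forward matrices multiply, as do the backward matrices. The costs add.
- *Merging.* Given at most $K$ samplers with scales $(a,b)$, pick an index uniformly from $1,\dots,K$ and call that sampler if it exists. This is a $(Ka,Kb)$-sampler for the sum. The forward matrices add, as do the backward matrices.

### 4.2 Splitting a sampler

Suppose a sampler for $C$ has load $ab=2^rW$ with $r\ge1$.

**Tests and levels.** For a column $u$ and $1\le i\le r$, *test $i$* calls $\mathrm{forward}(u)$ a total of $2^iL$ times. It passes if at most $L/4$ calls return a row. The *level* of $u$ is the largest $i\in\{0,\dots,r\}$ such that tests $1,\dots,i$ all pass. Rows get levels in the same way from the backward routine.

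Each test uses its own random bits. It is run when first needed, and its outcome is stored.

**Children.** For $i,j\ge0$ with $i+j\le r$, child $(i,j)$ *admits* the columns of level $i$ and the rows $v$ with $\min\{\mathrm{level}(v),r-i\}=j$. Its matrix agrees with $C$ on the admitted rows and columns, and is zero elsewhere. Every entry of $C$ belongs to exactly one child.

Child $(i,j)$ has scales $(2^{-i}a,2^{-j}b)$. Its forward routine at $u$ is as follows.

1. If $u$ is not admitted, return nothing.
2. If $i=0$, call the parent once and select its output. Otherwise call the parent $2^iL$ times. If $h$ calls return a row, select at most one of them, each with probability $1/\max\{h,L\}$.
3. Return the selected row if it is admitted. Otherwise return nothing.

The backward routine is symmetric, with $j$ in place of $i$.

**Recursion.** A sampler of load $W$ is kept. A sampler of larger load is replaced by its children. After $J$ rounds, any sampler whose load still exceeds $W$ is discarded.

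### 4.3 Bundles

A *bundle* for $F\ge0$ is a list of nonnegative matrices $C_c$, each with a sampler, such that $\sum_cC_c\le F$. To *reduce* a bundle, split every member and then merge the kept samplers that have equal scales. All members then have load $K^2W$.

We build a bundle for $B_k\cdots B_1$ along a balanced binary tree. At a leaf, take the sampler for one factor, thin it if its load is below $W$, and reduce. At an internal node, compose every member of one bundle with every member of the other, and reduce. The list of samplers and their scales does not depend on the tests, so it can be written down without reading the graph.

Given a bundle for $F$ with scales $(a_c,b_c)$, a *$\delta$-estimate* of $Fe_s$ is formed as follows. Start from the zero vector. Call each member's forward routine at $s$, and add $a_c$ at the row it returns, if any. Average $\lceil80\delta^{-2}\sum_ca_cb_c\rceil$ such vectors.

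### 4.4 The katz-split algorithm

Let $\varepsilon_0=(\varepsilon/4)^{\max\{1,1/(2\gamma)\}}$ and $\delta=\varepsilon_0\lambda$.

1. If $\delta\ge1$, return $\alpha_0e_s$.
2. Compute $x_1=Be_s$.
3. For $k=2,\dots,N$, build a bundle for $B^{k-1}$ and draw $2R+1$ $\delta$-estimates $z$ of $B^{k-1}e_s$. Compute each $Bz$ exactly, and let $x_k$ be the entrywise median of these vectors.
4. Return $\alpha_0e_s+\sum_{k=1}^N\alpha_kx_k$, with entries clipped to $[-1,1]$.

### 4.5 Choosing the parameters

The parameters are functions of $N$ and of a number $T\ge N$, which we always assume exceeds a large absolute constant. Put
$$
Q=2^{\sqrt{\log T\,\log(N\log T)}},\qquad J=2\left\lceil\sqrt{\log T/\log(N\log T)}\right\rceil.
$$
Let $H$ be the least power of two that is at least $N\log^2T$. Set $L=H^2$ and $K=H^{3J+3}$. Let $W$ be the least power of two with
$$
(W/256)^J\ge K^2T^8. \tag{4}
$$
We have $N\log T\le Q^2$, $(N\log T)^J\le Q^6$ and $T^{1/J}\le Q\le T^2$. Hence
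$$
N,\ L^J,\ K,\ W\ \le\ Q^{O(1)}\le T^{O(1)}. \tag{5}
$$
In `katz-split`, we take $T=(c_0N/(\varepsilon_0\eta))^4$ and $R=\lceil c_0\log T\rceil$ for a large constant $c_0$.

### 4.6 Outline of convergence result

For $\varepsilon,\eta\in(0,1/2]$, define
$$
\ell=\log\frac N{\varepsilon\eta},\qquad\Lambda=N^{\sqrt{\ell\log(N\ell)}}.
$$

**Theorem 1.** *Fix $\gamma>0$. Let $G$ be any directed or undirected graph, let $\lambda\ge\max\{1,\|A\|\}$, and let (1) have length $N$ for accuracy $\varepsilon$. For all but at most $\eta n$ seeds, `katz-split` satisfies (3) with probability at least $1-\eta$. Its runtime is always at most*
$$
\varepsilon^{-\max\{2,1/\gamma\}}\,\Lambda^{O(1)},
$$
*where the implied constant depends only on $\gamma$.*

If $N$ is polylogarithmic in $1/(\varepsilon\eta)$, then $\log\Lambda=O(\sqrt\ell\log^{3/2}\ell)$, so $\Lambda=(\varepsilon\eta)^{-o(1)}$. This covers fixed $\alpha$ or $t$. For those diffusions and $\gamma\ge1/2$, two choices of $\eta$ are of particular interest.

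- With $\eta=2^{-\log^{1.9}(1/\varepsilon)}$, the runtime is $\varepsilon^{-2-o(1)}$ on graphs of any size. The exceptional fraction is smaller than every power of $\varepsilon$.
- With $\eta=1/(2n)$, no seed is exceptional, and the runtime is $\varepsilon^{-2}(n/\varepsilon)^{o(1)}$.

**Theorem 2.** *Let $G$ be undirected, and suppose $\max\{1,\|A\|,\|M\|\}\le\lambda\le2m$. Suppose that $n$ and $m$ are known and that a uniformly random edge can be drawn in one step. For every seed, a modularity diffusion of length $N$ can be estimated within $\varepsilon d_v$ at every node $v$, with probability at least $1-1/n$, in time $\varepsilon^{-2}\Lambda^{O(1)}$, where $\eta=1/(2n)$. The output is a sparse vector plus a multiple of $d$.*

The multiple of $d$ does not affect a sweep by $x_v/d_v$.

The proofs have three parts. First, the bound $\|C\|\le1$ makes the rows and columns of a heavily loaded sampler die out geometrically under splitting, so little is discarded. Second, a bundle of small load gives estimates of small variance. Third, a round of splitting increases the product of cost and load by only a factor $O(L)$. One sample of a long walk therefore costs about $\lambda^2$, and about $(\varepsilon_0\lambda)^{-2}$ samples suffice.

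## 5. Related work

**Conservative diffusions.** Size-independent bounds for PageRank and the heat kernel [2, 15] continue to be improved; see, for example, Wei and Yang [21]. Sublinear solvers are known for diagonally dominant systems [3, 8, 16]. The Katz system loses diagonal dominance once $\alpha d_v>\lambda$ for some node.

**Non-conservative diffusions.** Ghosh et al. [10] study the distinction between the two kinds of diffusion. Bonchi et al. [5] give a relaxation method for Katz scores that is local in experiments.

The closest algorithm to ours is the randomized propagation method of Wang et al. [20], whose cost is proportional to the 1-norms of the iterates. Since $\sum_s\|B^ke_s\|_1^2\le n$, that method is already fast for a typical seed. Covering all but an $\eta$ fraction of seeds introduces a factor $\eta^{-1/2}$, which is $\sqrt n$ for all seeds. Theorem 1 makes this dependence subpolynomial.

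**Monte Carlo methods for matrix functions.** The classical algorithms of Montanaro and Shao [17] for matrix powers pay either the size of a neighborhood or a power of the matrix 1-norm. Wu and Gleich [22] reduce variance with transition probabilities computed from the whole matrix. Stahlke [19] uses paired forward and backward samplers, closed under sums and products, and relates their best possible quality to an operator norm, as in Schur's test. Our samplers follow that idea. What is new is the construction of good samplers from local queries.

**Degree partitioning.** Our splitting step is related to partitions into nearly regular parts [1] and to the peeling of sparse graphs [4]. Here the parts remain implicit, and we control the cost of reaching them through many levels of recursion.

**Lower bounds.** Our last hard instance combines the glued trees of Childs et al. [6], gluing with large girth [9], and the decoy trees of Hastings [13] and of Gilyén, Hastings and Vazirani [11]. The last two papers and [12] prove superpolylogarithmic lower bounds for related problems on sparse graphs.

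## 6. Hard instances

**Theorem 3.** *Fix the Katz diffusion with a parameter $\alpha$, or the adjacency exponential with a parameter $t$. Consider algorithms that are given $n,\lambda,\varepsilon$ and satisfy (3) with probability at least $2/3$ for every undirected graph and seed.*

*(a) For each $\gamma>0$, they need time $\Omega(\varepsilon^{-\max\{2,1/\gamma\}})$, even on graphs with $\varepsilon^{-O(1)}$ nodes.*

*(b) For $\gamma=1$, deterministic algorithms need $n^{1-o(1)}$ queries on a sequence of forests with $\varepsilon=n^{-o(1)}$.*

*(c) For $\gamma=1$, any runtime bound independent of $n$ is superpolynomial in $1/\varepsilon$. For Katz it is $2^{\Omega(\log^2(1/\varepsilon))}$.*

The graphs in (a) are small, so (a) also applies when exceptional seeds are allowed, once $\eta$ is below a fixed power of $\varepsilon$. The Katz bound in (c) is tight. By (2), we may assume all degrees are at most $\varepsilon^{-2}$, and then expanding all walks takes time $\varepsilon^{-O(N)}$.

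We use the standard fact that a forest of maximum degree $\Delta+1$ has norm at most $2\sqrt\Delta$.

### 6.1 The exponent

Take a star with center $s$ and $\Delta=\lfloor(\alpha_1/(2\varepsilon))^2\rfloor$ leaves, and let $\lambda=\sqrt\Delta$. Every leaf has $f_v\ge2\varepsilon$, so all $\Omega(\varepsilon^{-2})$ leaves must appear in the output.

Next, let $\Delta=\lfloor(\alpha_2/(6\varepsilon))^{1/\gamma}\rfloor$. Join $s$ and a node $s'$ to the same $\Delta$ middle nodes, and give each middle node $\Delta$ leaves of its own. The norm is $\lambda=\sqrt{3\Delta}$. Thus $f_{s'}\ge\alpha_2/3\ge2\varepsilon\Delta^\gamma$, and $s'$ must appear in the output.

Randomly permute the node names and each adjacency list. Until $s'$ is found, each of the first $\Delta/2$ steps names or returns it with probability $O(1/\Delta)$. Hence $\Omega(\Delta)$ steps are needed. This proves (a).

### 6.2 Deterministic algorithms

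Let $\Delta=2^k$ and $\lambda=2\sqrt\Delta$. Take a complete $\Delta$-ary tree of depth $k-1$ rooted at $s$, together with $\Delta^k$ isolated nodes.

Suppose the algorithm makes fewer than $\Delta^{k-1}/2$ queries. Choose $\Delta^{k-1}/2$ unqueried leaves, and attach $\Delta$ distinct unqueried isolated nodes to each. The algorithm returns the same vector on the new forest.

The new forest has $\Delta^k/2$ additional closed walks of length $2k$ at $s$. So $f_s$ has increased by at least $\alpha_{2k}4^{-k}/2$. For $\varepsilon=\alpha_{2k}4^{-k}/(5\Delta)$, this exceeds $2\varepsilon d_s$, and one of the two outputs is wrong. Since $n=\Theta(2^{k^2})$ and $\log(1/\varepsilon)=O(k\log k)$, this proves (b).

### 6.3 Exceptional seeds

Let $k$ be large, $\Delta=4^k$ and $h=2k$. Put
$$
\varepsilon=\frac{\alpha_{2h+1}9^{-h}}{12\sqrt\Delta(\Delta+1)},
$$
and suppose the algorithm takes at most $q$ steps at this accuracy, whatever $n$ is.

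**The graph.** Take two complete $\Delta$-ary trees of depth $h$, with roots $s$ and $s'$. Join their leaves by a random perfect matching.

A cycle of length $j<k$ alternates between matching edges and tree paths. There are at most $2^j$ choices for the positions of its matching edges. If it has $i$ of them, there are at most $\Delta^{hi}(\Delta+1)^j$ choices for the tree paths. The required matching edges are present with probability at most $(2/\Delta^h)^i$. The expected number of cycles shorter than $k$ is therefore at most $(8\Delta)^k\le\Delta^h/2$.

Fix a matching that meets this bound, and delete one matching edge from each short cycle. The girth is now at least $k$. Attach trees so that all nodes within distance $q$ of $s$ have degree $\Delta+1$, keeping the maximum degree at $\Delta+1$.

The graph is a forest plus a matching, so we may take $\lambda=3\sqrt\Delta$. At least $\Delta^h/2$ paths of length $2h+1$ join $s$ to $s'$. Hence $f_{s'}\ge2\varepsilon(\Delta+1)$, and the algorithm must name $s'$.

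**The exploration.** Randomize the names and the adjacency lists. Add enough isolated nodes that, except with probability $1/10$, every name the algorithm guesses is isolated.

We can generate a run by letting the algorithm explore the $(\Delta+1)$-regular tree and independently mapping that tree into $G$. The root maps to $s$. The children of each node map by a random bijection to the neighbors of its image, excluding the image of its parent. Apart from successful guesses, this agrees with the real run unless two of the at most $q+1$ explored nodes have the same image.

Fix two tree nodes at distance $j$, and condition on the map down to their last common ancestor. Each of the $j$ remaining steps has at least $\Delta-1$ equally likely outcomes. Equal images require $j\ge k$, by the girth. They also determine a closed walk of length $j$ at the ancestor's image, and there are at most $\lambda^j$ such walks. The probability of equal images is thus at most
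$$
(\lambda/(\Delta-1))^k\le2^{2k-k^2}.
$$
Since $s'$ is at distance more than $k$ from $s$, the same count bounds the probability that a given tree node maps to $s'$.

The success probability is therefore at most $1/10+(q+1)^22^{2k-k^2}$, and so $q=2^{\Omega(k^2)}$. Finally, $\log(1/\varepsilon)$ is $\Theta(k)$ for Katz and $\Theta(k\log k)$ for the exponential. This proves (c). ∎

## 7. Conclusions

Conservation of mass is not needed for local computation in a degree-weighted norm. Nonnegativity and a bound on the spectral norm suffice. The price is randomness, a quadratic dependence on $1/\varepsilon$, and either rare exceptional seeds or a subpolynomial dependence on $n$. Theorem 3 shows that each of these is unavoidable.

The results are asymptotic. The factor $\Lambda^{O(1)}$ is large, and we make no claim about practical performance. We leave open the case of modularity diffusions normalized by $\|M\|$ when this is much smaller than $\|A\|$.

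## Appendix A. Convergence theory

Theorems 1 and 2 follow from a statement about products. The parameters are those of Section 4.5, for a general $T\ge N$.

**Theorem 4.** *Let $F=B_k\cdots B_1$, where $1\le k\le N$ and each $B_i$ is a nonnegative $n\times n$ matrix with $\|B_i\|\le1$. Suppose each $B_i$ has an exact sampler of constant cost, with scales in $[1/T,T]$ and load at most $\kappa$, where $\kappa\ge1$. Let $100T^{-1/4}\le\delta\le1$, and let $z$ be a $\delta$-estimate of $Fe_s$ from the bundle of Section 4.3.*

*(i) For all but at most $n/T$ columns $s$, the following holds with probability at least $1-4T^{-1/2}$ over the tests. For every fixed $\phi\ge0$,*
$$
\Pr\big[\,|\phi^T(z-Fe_s)|>\delta\|\phi\|\ \big|\ \text{tests}\,\big]\le1/10.
$$

*(ii) The vector $z$ has at most $\delta^{-2}Q^{O(1)}$ nonzeros, and is computed in time $\kappa\delta^{-2}Q^{O(\log N)}$.*

**Conventions.** A test consults only tests from earlier stages of the construction. Running tests on demand therefore has the same distribution as running all of them in order beforehand. We take the latter view. The probabilities defining $C^\to$ and $C^\leftarrow$ are conditional on the tests, and separate calls are conditionally independent. For a matrix $X$ that depends on the tests, define the norm
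$$
\langle X\rangle=\Big(\frac1n\sum_u\mathbb E\|Xe_u\|^2\Big)^{1/2}.
$$
This is an averaged Frobenius norm. It does not increase when $X$ is multiplied, on either side, by a random matrix of spectral norm at most one.

**Counting samplers.** Every load in the construction is at most $T^{O(1)}$, by (5). At each level of the binary tree, the largest absolute logarithm of a scale at most doubles and then grows by $O(\log T)$. It therefore stays $O(N\log T)\le H$, so all scales lie in $[2^{-H},2^H]$.

It follows that a sampler has at most $(2H+1)^2\le H^3$ children. A reduced bundle has at most $2H+1$ members, so composing two of them gives at most $H^3$. Splitting those gives at most $H^{3J+3}=K$ kept samplers, as merging requires.

The first lemma shows that splitting loses very little.

**Lemma 1.** *Let a sampler for $C$ be split during the construction, where $\|C\|\le1$. If $C_c$ are the kept matrices, then*
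$$
\Big\langle C^\to-\sum_cC_c^\to\Big\rangle\le H^{-3}T^{-3},
$$
*and the same holds for the backward matrices.*

*Proof.* Let $\beta=e^{-L/24}$. Consider any sampler in the recursion, and let $p$ be the probability that $\mathrm{forward}(u)$ returns a row. Call test $i$ at $u$ *wrong* if it passes with $p>2^{-i}/2$, or fails with $p<2^{-i}/8$. Use the same terminology for rows. By the binomial tail bounds, each test is wrong with probability at most $\beta$, whatever the earlier outcomes were.

*One round.* Suppose child $(i,j)$ admits $u$ and $v$, and the parent returns $v$ with probability $p_v$. If $i\ge1$, summing over the $2^iL$ calls shows that the child returns $v$ with probability
$$
2^ip_v\theta_u,\qquad\theta_u=\mathbb E\frac L{\max\{1+X,L\}},\qquad X\sim\mathrm{Bin}(2^iL-1,p).
$$
For $i=0$, the same formula holds with $\theta_u=1$. The child's first scale is $2^{-i}$ times the parent's. Its forward matrix therefore equals $\theta_u$ times the parent's at this entry.

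We always have $\theta_u\le1$. The same holds backward, so the child is a valid sampler even if tests are wrong. If $i\ge1$ and test $i$ at $u$ is not wrong, then $\mathbb EX\le L/2$. In that case $\theta_u\ge1-\Pr[X\ge L]\ge1-\beta$.

*Discarded samplers.* Fix a chain of $J$ successive children whose loads all exceed $W$. Let $(a_t,b_t)$ be the scales after $t$ rounds. Let $U_t$ and $V_t$ be the columns and rows admitted in all of the first $t$ rounds, with $U_0=V_0=\{1,\dots,n\}$.

Consider $u\in U_t$, where round $t$ takes child $(i,j)$. The load still exceeds $W$, so $i+j<r$, and test $i+1$ failed at $u$. Unless that test is wrong, column $u$ of the parent's forward matrix has sum at least
$$
a_{t-1}2^{-i-1}/8=a_t/16.
$$
That matrix is at most $C$ and is supported on the rows $V_{t-1}$. Hence $(C^T1_{V_{t-1}})_u\ge a_t/16$. Since $\|C^T1_{V_{t-1}}\|^2\le|V_{t-1}|$, at most $(16/a_t)^2|V_{t-1}|$ columns satisfy this inequality.

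The same argument applies to rows, since $i+j<r$ means that admitted rows have level exactly $j<r$. With $\mu_t=\mathbb E|U_t|/n$ and $\nu_t=\mathbb E|V_t|/n$, we obtain
$$
\mu_t\le(16/a_t)^2\nu_{t-1}+\beta,\qquad\nu_t\le(16/b_t)^2\mu_{t-1}+\beta.
$$
Now $a_tb_{t-1}\ge a_tb_t>W$ and $a_t\ge2^{-H}$. Therefore
$$
\mu_t\le(256/W)^2\mu_{t-2}+2^{O(H)}\beta.
$$
Since $J$ is even, (4) gives $\mu_J\le K^{-2}T^{-8}+2^{O(H)}\beta$.

*Total loss.* Call a column *spoiled* if one of its tests is wrong, or if it lies in $U_J$ for some discarded chain. There are at most $K$ tests per column and at most $H^{3J}$ chains.

In an unspoiled column, every entry ends in a kept matrix and is multiplied by a factor in $[1-J\beta,1]$. In a spoiled column, the loss has norm at most $\|Ce_u\|\le1$. The square of the quantity in the lemma is thus at most
$$
J^2\beta^2+K\beta+H^{3J}\big(K^{-2}T^{-8}+2^{O(H)}\beta\big)\le H^{-6}T^{-6}.
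$$
The last step uses $\beta=e^{-H^2/24}$ and $K,T\le2^H$, for large $T$. The backward case is symmetric. ∎

For a bundle, write $F^\to=\sum_cC_c^\to$ and $F^\leftarrow=\sum_cC_c^\leftarrow$. Its *deficit* is the larger of $\langle F-F^\to\rangle$ and $\langle F-F^\leftarrow\rangle$.

**Lemma 2.** *The bundle in Theorem 4 has deficit at most $1/T$.*

*Proof.* Every member of every bundle is entrywise dominated by a product of the $B_i$. It therefore has norm at most one, and Lemma 1 applies. A reduction splits at most $H^3$ members, so it increases the deficit by at most $T^{-3}$.

For a composition of bundles for $F_1$ and $F_2$, we have
$$
F_2F_1-F_2^\to F_1^\to=(F_2-F_2^\to)F_1+F_2^\to(F_1-F_1^\to).
$$
Both $F_1$ and $F_2^\to$ have norm at most one, and the same identity holds backward. So the new deficit is at most the sum of the two old ones.

The initial samplers are exact, and the tree has fewer than $2N$ nodes. The final deficit is at most $2NT^{-3}\le1/T$. ∎

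**Proof of Theorem 4(i).** Let $\rho_s=(2F-F^\to-F^\leftarrow)e_s\ge0$. By Lemma 2, the average of $\mathbb E\|\rho_s\|^2$ over $s$ is at most $4/T^2$. All but at most $n/T$ columns thus satisfy $\mathbb E\|\rho_s\|^2\le4/T$. For such a column, $\|\rho_s\|\le T^{-1/4}$ with probability at least $1-4T^{-1/2}$. Fix test outcomes for which this holds.

Let $D_c=\min\{C_c^\to,C_c^\leftarrow\}$, entrywise. Then $(D_c)_{vs}\le b_c$, because an entry of $C_c^\leftarrow$ is $b_c$ times a probability. Also $D_c\ge C_c^\to+C_c^\leftarrow-C_c$.

For the analysis, whenever member $c$ returns $v$, mark that output independently with probability $(D_c)_{vs}/(C_c^\to)_{vs}$. Write $z=z'+z''$ for the marked and unmarked parts. Then $\mathbb Ez'=\sum_cD_ce_s$ and $\mathbb Ez=F^\to e_s$, so
$$
Fe_s-\rho_s\le\mathbb Ez'\le Fe_s,\qquad0\le\mathbb Ez''\le\rho_s.
$$
The calls are independent. Before averaging, the marked contribution to $\phi^Tz$ therefore has variance at most
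$$
\sum_c\sum_va_c(D_c)_{vs}\phi_v^2\le\Big(\sum_ca_cb_c\Big)\|\phi\|^2.
$$
By Chebyshev's inequality, $|\phi^T(z'-\mathbb Ez')|\le\delta\|\phi\|/2$ with probability at least $19/20$. By Markov's inequality, $\phi^Tz''\le20T^{-1/4}\|\phi\|$ with probability at least $19/20$. When both hold, the error is at most
$$
(\delta/2+21T^{-1/4})\|\phi\|\le\delta\|\phi\|.\qquad∎
$$

**Bounding work: proof of Theorem 4(ii).** Child $(i,j)$ decides whether to admit a column using tests up to $i+1$, and a row using tests up to $j+1$. Even if no outcome is stored yet, one call to the child makes at most
$$
L\big(2^{i+2}+2^{j+2}+2^{\max\{i,j\}}\big)\le9L\,2^{i+j}
$$
calls to its parent. Its load is smaller than the parent's by the factor $2^{i+j}$. These factors telescope along a chain of children. Splitting a sampler of load $ab$ therefore multiplies the cost by at most $L^{O(J)}ab/W$.

By (5), the reduced bundle at a leaf has cost $\kappa Q^{O(1)}$. At an internal node, composition adds the two costs and gives load $(K^2W)^2=Q^{O(1)}$. Each of the at most $\lceil\log N\rceil$ further levels thus multiplies the cost by $Q^{O(1)}$. The final samplers have cost $\kappa Q^{O(\log N)}$.

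Listing all samplers takes time $Q^{O(1)}$. A $\delta$-estimate makes $\delta^{-2}Q^{O(1)}$ calls, each of which contributes at most one nonzero. ∎

**Proof of Theorem 1.** Let $\bar f$ be the sum of the terms of (1) with $k\le N$. We first show that
$$
|x_v-\bar f_v|\le\varepsilon_0\sqrt{d_v}\quad\text{for all }v. \tag{6}
$$
If $\delta\ge1$, this follows from (2).

Otherwise, apply Theorem 4 to $B^{k-1}$ for each $2\le k\le N$, with $\kappa=4\lambda^2$. Its hypotheses hold because the scales lie in $[1,2/\varepsilon_0]$ and $\delta\ge\varepsilon_0\ge100T^{-1/4}$. In total, at most $Nn/T\le\eta n$ seeds are exceptional. For any other seed, conclusion (i) holds for every $k$, except with probability $4NT^{-1/2}\le\eta/2$. Fix such test outcomes.

Fix $k$, and take $\phi^T$ to be row $v$ of $B$, so that $\delta\|\phi\|=\varepsilon_0\sqrt{d_v}$. Let $\pi_v$ be the probability that $(Bz)_v$ differs from $(B^ke_s)_v$ by more than this amount. Then $\pi_v\le1/10$.

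We need a union bound that does not involve $n$. Let $p_v=\Pr[(Bz)_v\ne0]$. If zero is within the tolerance, then $\pi_v\le p_v$. If it is not, then $p_v\ge9/10\ge\pi_v$. In both cases the median fails at $v$ with probability at most
$$
2^{2R+1}\pi_v^{R+1}\le2p_v(2/5)^R.
$$
The vector $Bz$ has at most $\lambda^2\delta^{-2}Q^{O(1)}\le T^{O(1)}$ nonzeros, so $\sum_vp_v\le T^{O(1)}$. Summing over $v$ and $k$, all medians are within tolerance except with probability $\eta/2$. Since $\sum|\alpha_k|\le1$, we obtain (6). Clipping cannot increase the error, because $|\bar f_v|\le1$.

For $\gamma\ge1/2$, the right side of (6) is at most $\varepsilon d_v^\gamma/2$. For $\gamma<1/2$, both $x_v$ and $\bar f_v$ lie in $[-1,1]$, so their difference is at most
$$
\min\{2,\varepsilon_0\sqrt{d_v}\}\le2\big(\varepsilon_0\sqrt{d_v}\big)^{2\gamma}=\varepsilon d_v^\gamma/2.
$$
By (2), the terms with $k>N$ contribute at most $\varepsilon/2$, and nothing when $d_v=0$. This proves (3).

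Drawing the estimates and multiplying them by $B$ takes time
$$
NR\,\lambda^2\delta^{-2}Q^{O(\log N)}=\varepsilon_0^{-2}Q^{O(\log N)}.
$$
Since $\log T=O(\ell)$, this is the stated bound. ∎

## Appendix B. Modularity diffusions

**Proof of Theorem 2.** Put $w=d/\sqrt{2m\lambda}$ and $Y=M/\lambda=B-ww^T$. Then $\|w\|^2=\|B-Y\|\le2$.

Row $v$ of $Y$ has norm at most $(\sqrt{d_v}+d_v\|d\|/(2m))/\lambda\le2d_v/\lambda$. If $\varepsilon\lambda\ge2$, we may therefore return $\alpha_0e_s$. Otherwise set
$$
\delta=\varepsilon\lambda/(c_0N^5),\qquad T=(c_0Nn/\varepsilon)^{30}
$$
for a large constant $c_0$. Since $T>n$, Theorem 4 has no exceptional columns.

**Removing the signs.** We work with formal power series in $\xi$. The Sherman–Morrison formula gives
$$
g(\xi):=\frac1{1+\xi w^T(I-\xi B)^{-1}w}=1-\xi w^T(I-\xi Y)^{-1}w \tag{7}
$$
and, writing $g_i$ for the coefficients of $g$,
$$
Y^ke_s=B^ke_s-\sum_{i+j+l=k-1}g_i\,(w^TB^je_s)\,B^lw. \tag{8}
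$$
The second expression in (7) shows that $|g_i|\le2$. We also have $|w^TB^je_s|\le\sqrt2$ and $(B^lw)_v\le\sqrt2\,d_v/\lambda$. The last bound follows from the row norms of $B$ when $l\ge1$, and from $\lambda\le2m$ when $l=0$.

**Estimating the terms.** The matrix $Z=we_1^T/\sqrt2$ is nonnegative and has norm at most one. It has an exact sampler of constant cost. From column 1, return a random endpoint of a random edge. From row $v$, return column 1 with probability $d_v/\lambda^2$. The scales are $\sqrt{m/\lambda}$ and $\lambda^2/\sqrt{4m\lambda}$. After thinning them to powers of two, the load is at most $2\lambda$ and the scales lie in $[1/T,T]$.

Apply Theorem 4, with $\kappa=4\lambda^2$, to the products $B^j$ at column $s$ and $B^jZ$ at column 1, for $0\le j<N$. The product $B^0$ needs no estimate. Take medians of $O(\log T)$ estimates, as in the proof of Theorem 1. With probability at least $1-1/n$, we obtain:

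- all scalars $w^TB^je_s$ and $w^TB^jw$ for $j<N$, within $O(\delta)$, by taking $\phi=w$;
- all vectors $B^ke_s$ and $B^kw$ for $1\le k\le N$, within $O(\delta)d_v/\lambda$ at each node, by taking $\phi$ to be the rows of $B$.

The total time is $\lambda^2\delta^{-2}Q^{O(\log N)}=\varepsilon^{-2}\Lambda^{O(1)}$.

**Stability.** Compute $\hat g$ modulo $\xi^N$ from the first expression in (7), using the estimated scalars. If $E(\xi)$ is the series of their errors, then $\hat g=g/(1+\xi Eg)$.

Modulo $\xi^N$, the sum of the absolute values of the coefficients is a submultiplicative norm. In this norm, $g$ is at most $2N$ and $E$ is $O(N\delta)$, so $Eg$ is at most $1/2$. Hence $\hat g-g$ is $O(N^3\delta)$.

The sum in (8) has at most $N^2$ terms. Substituting the estimates gives $Y^ke_s$ within $O(N^5\delta)d_v/\lambda\le\varepsilon d_v/2$ at each node. The terms with $l=0$ form a multiple of $d$, and the others are sparse.

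Combine these vectors with the weights $\alpha_k$. The terms with $k>N$ add at most $\varepsilon d_v/2$, because $\|Y\|\le1$ and row $v$ of $Y$ vanishes when $d_v=0$. ∎
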